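# Minimizing the Duality Gap Without Best Responses: Optimal Gradient Complexity Under Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic min-max game can be solved by minimizing the average duality gap of its sample games. Grnarova et al. (2021) proved that AdaGrad does this at rate $O(1/T)$ when the sample gaps are smooth and share an equilibrium. Each of their $T$ updates requires two exact best responses. We remove this requirement and determine the cost of doing so. With $T$ samples and $N$ subgradients of the game, the minimax rate for the same objective is $\Theta(1/T+N^{-2/3})$. An anchored descent-ascent method attains it even for nondifferentiable games, and no randomized method does better even for smooth ones. For the duality gap of the mean game, one subgradient per sample suffices: descent-ascent with AdaGrad step sizes has rate $O(1/T)$. This is the quadratic case of a bound that assumes only an upper limit on the growth of the sample gaps.

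## 1 Introduction

Gradient methods for minimization become faster when a single model fits every sample. Adversarial training, including GANs, leads instead to games of the form
$$\min_{u\in U}\max_{v\in V}\ \mathbb E_z\,M(u,v;z),$$
whose standard stochastic rate is $1/\sqrt T$ (Nemirovski et al., 2009).

Grnarova et al. (2021) carried the faster rate over to games by minimizing the expected duality gap of a sample game. Their main guarantee (Lemma 1 there) assumes that the sample gaps are convex, $L$-smooth and minimized at a common equilibrium. It shows that AdaGrad has expected error $O(LD^2/T)$ on a domain of diameter $D$, without knowing $L$.

This leaves two questions. (i) A gradient of the duality gap requires exact best responses. Their practical algorithm substitutes $k$ inner gradient steps, but their rate does not cover it. How many gradients of $M$ does the guarantee cost? (ii) They note that they know of no comparable rate for descent-ascent. Does one hold under their assumptions?

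We answer both questions. Our contributions are the following.

- We obtain their $O(LD^2/T)$ bound, for the same objective and under the same assumptions, from $\lceil\sqrt T\rceil$ subgradients per sample. If $L$ is unknown, $O(\sqrt T\log T)$ suffice.
- We prove a matching lower bound for randomized algorithms. Accuracy $\varepsilon$ in this objective costs $\Theta((LD^2/\varepsilon)^{3/2})$ subgradients.
- We show that an $\varepsilon$-equilibrium of the mean game costs only $\Theta(LD^2/\varepsilon)$ subgradients, and that descent-ascent with their step-size rule finds one.
- We extend the last result to nonsmooth gaps with arbitrary sample-dependent growth, with a corresponding lower bound for every realizable growth law.

## 2 The Duality Gap from First-Order Information

Let $U,V$ be compact convex subsets of Euclidean spaces. Let $X=U\times V$ have diameter $D>0$, and let $\Pi$ be the projection onto $X$. Each sample game $M(\cdot,\cdot;z)$ is finite on the whole space, convex in $u$ and concave in $v$. The samples $z_1,z_2,\dots$ are i.i.d.

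A *query* at $x=(u,v)\in X$ for a sample $z$ returns $M(x;z)$ and
$$F(x;z)=(F_u,F_v),\qquad F_u\in\partial_uM(u,v;z),\quad F_v\in\partial_v(-M)(u,v;z).$$
Both are assumed measurable, and integrable in $z$. We write $\bar x_T=\frac1T\sum_{t\le T}x_t$, and $\mathbb E_{t-1}$ for expectation given $z_1,\dots,z_{t-1}$.

**Definition 1 (Duality gaps).** For any $x=(u,v)$, feasible or not, the *sample gap* is
$$\mathrm{DG}(x;z)=\max_{v'\in V}M(u,v';z)-\min_{u'\in U}M(u',v;z).$$
The *averaged gap* is $\overline{\mathrm{DG}}(x)=\mathbb E_z\mathrm{DG}(x;z)$. The *equilibrium gap* $\mathrm{DG}(x)$ is the duality gap of the mean game $\mathbb E_zM$.

All three are convex, and $0\le\mathrm{DG}\le\overline{\mathrm{DG}}$ on $X$. Grnarova et al. bound $\overline{\mathrm{DG}}$ and deduce a bound on $\mathrm{DG}$.

### 2.1 Properties of the gap

**Assumption 1 (Smooth realizable gaps).** Every $\mathrm{DG}(\cdot;z)$ has an $L$-Lipschitz gradient. There is $x^*\in X$ with $\mathrm{DG}(x^*;z)=0$ and $\nabla\mathrm{DG}(x^*;z)=0$ for all $z$.

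**Remark.** This is the setting of Grnarova et al. They state smoothness on $X$, but their proof (Lemma 4 there) uses it on the whole space, and so do we. The assumption does not make $M$ smooth. For example, take $U=V=[-1,1]$ and
$$M(u,v)=u^2-v^2+(1-e^{-|u|})(1-\cos v).$$
This game is convex-concave and has gap $u^2+v^2$, yet $F$ is discontinuous.

**Assumption 2 (Growth).** There are $x^*\in X$ and convex nondecreasing functions $\omega_z:[0,\infty)\to[0,\infty)$ such that $\mathrm{DG}(y;z)\le\omega_z(\|y-x^*\|)$ for all $y$ and $z$.

Assumption 1 implies Assumption 2 with $\omega_z(r)=Lr^2/2$. The next lemma shows that growth of the gap controls the subgradients of the game.

**Lemma 1.** Fix $z$ and write $F=F(\cdot;z)$.

(a) If $y_1,\dots,y_k\in X$ have mean $\bar y$, then $\mathrm{DG}(\bar y;z)\le\max_{w\in X}\frac1k\sum_j\langle F(y_j),y_j-w\rangle$. The same holds for the mean game and $\mathbb E_zF$.

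(b) For $x\in X$ and every $y$, we have $\langle F(x),y-x\rangle\le\mathrm{DG}(y;z)$.

(c) Under Assumption 2, $r\|F(x)\|\le\langle F(x),x-x^*\rangle+\omega_z(r)$ for all $x\in X$ and $r\ge0$. In particular, $\omega_z(r)=Lr^2/2$ gives
$$\|F(x)\|^2\le2L\langle F(x),x-x^*\rangle.\tag{1}$$

All proofs are in the appendix.

### 2.2 Theoretical guarantees

**The cost of minimizing the averaged gap.** Consider randomized algorithms that know $X$ and $L$, draw at most $T$ samples, make at most $N$ queries, and output $\hat x\in X$. Let $R(T,N)$ be the minimax value of $\mathbb E\,\overline{\mathrm{DG}}(\hat x)$ over games of any dimension that satisfy Assumption 1.

**Theorem 2.** For all $T,N\ge1$, with universal constants,
$$R(T,N)=\Theta\Big(LD^2\Big(\frac1T+\frac1{N^{2/3}}\Big)\Big).$$

Thus order $\sqrt T$ queries per sample are necessary and sufficient for the rate $LD^2/T$. No method with a bounded number of inner steps achieves that rate for $\overline{\mathrm{DG}}$.

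**Fast convergence of descent-ascent.** The equilibrium gap needs no inner steps. Starting from any $x_1\in X$, let
$$F_t=F(x_t;z_t),\qquad S_t=\Big(\sum_{s\le t}\|F_s\|^2\Big)^{1/2},\qquad x_{t+1}=\Pi\Big(x_t-\frac{D}{S_t}F_t\Big),\tag{2}$$
with no move while $S_t=0$. Define
$$\Psi_T(\rho)=\frac1T\,\mathbb E\max\Big\{\sum_{t\le T}\omega_{z_t}(r_t):\ r_t\ge0,\ \sum_{t\le T}r_t^2\le\rho^2\Big\}.$$

**Theorem 3.** Under Assumption 2, update (2) satisfies
$$\mathbb E\,\mathrm{DG}(\bar x_T)\le\inf_{\rho\ge3D}\frac{12D}{\rho}\Psi_T(\rho)\le4\Psi_T(3D).$$
If $\omega_z(r)=Lr^2/2$, then with probability at least $1-\delta$, simultaneously for all $T$,
$$\mathrm{DG}(\bar x_T)\le\big(18+6\ln(2/\delta)\big)\frac{LD^2}{T}.$$

The update does not use $\omega_z$, so it attains all of the following bounds at once. The last row uses $\rho=3D+\sqrt{2\epsilon T/L}$, and the others use $\rho=3D$.

| Growth $\omega_z(r)$ | Bound on $\mathbb E\,\mathrm{DG}(\bar x_T)$ |
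|---|---|
| $Lr^2/2$ | $18LD^2/T$ |
| $L_zr^2/2$, with $L_z$ possibly unbounded | $18D^2\,\mathbb E[\max_{t\le T}L_{z_t}]/T$ |
| $Hr^{1+\nu}$, with $0\le\nu\le1$ | $36HD^{1+\nu}T^{-(1+\nu)/2}$ |
| $\epsilon_z+Lr^2/2$, with $\mathbb E\epsilon_z=\epsilon$ | $18LD^2/T+17D\sqrt{L\epsilon/T}$ |

The last row covers approximate realizability and has no error floor.

Theorem 3 also contains the original guarantee. Apply it to the one-player game with loss $\mathrm{DG}(\cdot;z)$ on $X$. Then (2) is the AdaGrad method of Grnarova et al., and the theorem bounds $\overline{\mathrm{DG}}$ whenever $\omega_z(0)=0$, with no smoothness assumption.

### 2.3 Algorithm

The method behind Theorem 2 never estimates a best response. It runs descent-ascent on the current sample while pulling the inner iterate toward its starting point.

> **Algorithm 1: Anchored descent-ascent**
>
> **Input:** $x_1\in X$, number of inner steps $k\ge1$.
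>
> **For** $t=1,\dots,T$:
> 1. Draw $z_t$ and set $p_0=x_t$.
> 2. For $j=1,\dots,k$, set
> $$y_j=p_{j-1}+\tfrac1k(x_t-p_{j-1}),\qquad G_j=F(y_j;z_t),\qquad p_j=\Pi(y_j-\eta_jG_j).$$
> 3. Set $x_{t+1}=\frac12x_t+\frac14p_k+\frac1{4k}\sum_{j=0}^{k-1}p_j$.
>
> **Output:** $\bar x_T$.

We consider two step-size rules. The *constant rule* is $\eta_j=1/(2L)$. The *adaptive rule* is $\eta_j=D/(S\sqrt{\ln(ek)})$, where $S^2$ is the sum of $\|G\|^2$ over all queries so far, including the current one. While $S=0$, set $p_j=y_j$.

**Theorem 4.** Under Assumption 1, for every sequence of samples, Algorithm 1 satisfies $\sum_{t\le T}\mathrm{DG}(x_t;z_t)\le LD^2B_T$, where
$$B_T=8+\frac{24\sqrt T}{k}\quad\text{(constant rule)},\qquad B_T=13+\frac{225\ln(ek)\sqrt T}{k}\quad\text{(adaptive rule)}.$$
For i.i.d. samples, $\mathbb E\,\overline{\mathrm{DG}}(\bar x_T)\le LD^2B_T/T$. Moreover, with probability at least $1-\delta$, simultaneously for all $T$,
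$$\overline{\mathrm{DG}}(\bar x_T)\le\Big(\tfrac32B_T+\ln\tfrac1\delta\Big)\frac{LD^2}{T}.$$

With $k=\lceil\sqrt T\ln(eT)\rceil$, the adaptive rule gives $O(LD^2/T)$ without best responses and without knowledge of $L$.

### 2.4 Lower bounds

The query cost cannot be reduced, even for smooth games.

**Theorem 5.** For every $N,L,D$ there are a domain of diameter $D$ and a random stochastic game, with $z$ uniform on a fixed finite set, such that the following holds. The game satisfies Assumption 1, and each $M(\cdot;z)$ is $L$-smooth. Every randomized algorithm with at most $N$ queries, even one that chooses the samples it queries, has
$$\mathbb E\,\overline{\mathrm{DG}}(\hat x)\ge\frac{LD^2}{20000\,N^{2/3}}.$$

The function $\Psi_T$ also determines the sample complexity, up to constant factors in its value and its argument.

**Theorem 6.** Let $Q$ be any law on convex nondecreasing functions $\omega$ with $\omega(0)=0$. For every $T,D$ there is a finite family of stochastic games on a domain of diameter $D$ that satisfy Assumption 2 with $\omega_z\sim Q$ and have the following property. Every estimator that observes $T$ sample games in full has
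$$\mathbb E\,\mathrm{DG}(\hat x)\ge\tfrac12\Psi_T(D/4)$$
on one of them. For $\omega(r)=Lr^2/2$, these games satisfy Assumption 1 and the bound is $LD^2/(64T)$.

Since $N$ queries touch at most $N$ samples, Theorems 3 and 6 show that the equilibrium gap has query complexity $\Theta(LD^2/\varepsilon)$ under Assumption 1.

Finally, smoothness of the game cannot replace a condition on the gap.

**Proposition 7.** For every $T$ there is a finite family of stochastic games on a product of unit balls with the following properties. In each, the sample games are bilinear, $1$-smooth and share an interior equilibrium. Every estimator from $T$ samples has $\mathbb E\,\mathrm{DG}(\hat x)\ge1/(16\sqrt T)$ on one of them.

## 3 Related work

Fast rates for smooth realizable minimization are classical (Srebro et al., 2010). Later work covers the universality of AdaGrad step sizes (Rodomanov et al., 2024), state-dependent noise (Ou and Wang, 2026), high-probability bounds (Galli et al., 2026) and the last iterate (Schliserman and Koren, 2026). Applied to $\overline{\mathrm{DG}}$, these methods need gradients of the sample gaps, and so leave the best-response problems to be solved. Abernethy et al. (2018) also exploit smoothness of a max function, using a best-response player. For smooth $M$, accelerated inner solves suggest a total cost of $\varepsilon^{-3/2}$. Theorem 4 reaches that cost without smoothness of $M$. We know of no earlier lower bound like Theorem 5.

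For games, inequality (1) is known as star-cocoercivity. Loizou et al. (2021) analyze descent-ascent under an expected version of it. Beznosikov et al. (2023, Theorem 2.5) obtain from it an expected $O(1/T)$ variational gap under interpolation, with tuned steps. Antonakopoulos et al. (2021) obtain an adaptive $O(1/T)$ rate for cocoercive operators with relative noise. These works assume the operator inequality. Our additions are that it follows from growth of the duality gap, and the bounds for general growth. Yoon et al. (2026) assume monotone Lipschitz samples with a common root and bound the *squared* residual by $O(1/T)$. That corresponds to a gap of order $1/\sqrt T$, which Proposition 7 shows is unavoidable in that generality.

Several of our tools are borrowed. Anchoring is due to Halpern (1967) and was developed for games by Diakonikolas (2020) and Yoon and Ryu (2021). Lemma 1(c) is a game version of upper-growth arguments for minimization (Grimmer, 2019; Goujaud et al., 2022). Theorem 3 uses the auxiliary sequence of Nemirovski et al. (2009) and an inequality of Lépingle (1978). Theorem 5 uses a shift-like chain, as in Ouyang and Xu (2021) and Park and Ryu (2022). We hide the chain by random rotations and flat regions, following Woodworth and Srebro (2016). Theorem 6 extends the unseen-coordinate argument used by Srebro et al. (2010).

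## 4 Conclusion

Under the assumptions of Grnarova et al., minimizing the averaged duality gap costs $\Theta(\varepsilon^{-3/2})$ subgradients, while finding an equilibrium of the mean game costs $\Theta(\varepsilon^{-1})$. Neither task needs best responses. Our results concern convex-concave games and averaged iterates, and the lower bounds use high dimension. We leave open whether the extra logarithm in the adaptive rule of Theorem 4 is necessary.

# Appendix

## A Basic inequalities

**Proof of Lemma 1.** For $x=(u,v)\in X$ and any $y=(u',v')$, adding the two subgradient inequalities gives
$$M(u,v';z)-M(u',v;z)\le\langle F(x),x-y\rangle.$$
The left side is convex in $x$. Averaging over $x=y_1,\dots,y_k$ and maximizing over $y\in X$ proves (a). For the mean game, take expectations first.

Since $x\in X$, the left side is also at least $-\mathrm{DG}(y;z)$, which proves (b).

Part (c) is trivial if $F(x)=0$. Otherwise apply (b) with $y=x^*+rF(x)/\|F(x)\|$. Choosing $r=\|F(x)\|/L$ gives (1). ∎

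We also use a standard martingale bound.

**Lemma 8.** Let $(Y_t)$ be adapted with $|Y_t|\le b$. With probability at least $1-\delta$, for all $T$,
$$\sum_{t\le T}(\mathbb E_{t-1}Y_t-Y_t)\le\frac1{2b}\sum_{t\le T}Y_t^2+2b\ln\frac1\delta.$$

*Proof.* Put $s_t=Y_t/(2b)$. For $|s|\le\frac12$ we have $e^{-s-s^2}\le1-s$, so $\mathbb E_{t-1}e^{-s_t-s_t^2}\le e^{-\mathbb E_{t-1}s_t}$. Hence $\exp\sum_{t\le T}(\mathbb E_{t-1}s_t-s_t-s_t^2)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever exceeds $1/\delta$ with probability at most $\delta$. ∎

## B Proof of Theorem 3

Assume $\Psi_T(\rho)<\infty$, since otherwise there is nothing to prove.

**Step 1: The gradients.** For any vectors $F_t$, update (2) satisfies the AdaGrad regret bound (cf. Duchi et al., 2011)
$$\max_{w\in X}\sum_{t\le T}\langle F_t,x_t-w\rangle\le\frac{DS_T}{2}+\frac D2\sum_{t\le T}\frac{\|F_t\|^2}{S_t}\le\frac32DS_T,\tag{3}$$
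where terms with $S_t=0$ are omitted. If $S_T>0$, apply Lemma 1(c) with $r_t=\rho\|F_t\|/S_T$ and sum over $t$:
$$\rho S_T\le\tfrac32DS_T+\sum_t\omega_{z_t}(r_t).$$
Since $\sum_tr_t^2=\rho^2$ and $\rho\ge3D$, this gives $\mathbb ES_T\le2T\Psi_T(\rho)/\rho$.

**Step 2: The gap.** Put $\bar F_t=\mathbb E_{t-1}F_t$, $\xi_t=\bar F_t-F_t$ and $A_T=(\sum_{t\le T}\|\bar F_t\|^2)^{1/2}$. Let $w_t$ be the iterates of (2) driven by $\xi_t$ in place of $F_t$, with $w_1=x_1$. Then $w_t$ depends only on $z_1,\dots,z_{t-1}$. For every $w\in X$,
$$\langle\bar F_t,x_t-w\rangle=\langle F_t,x_t-w\rangle+\langle\xi_t,w_t-w\rangle+\langle\xi_t,x_t-w_t\rangle.$$
Apply Lemma 1(a), then (3) to both sequences, using $(\sum_t\|\xi_t\|^2)^{1/2}\le S_T+A_T$. This gives
$$T\,\mathrm{DG}(\bar x_T)\le3DS_T+\tfrac32DA_T+\sum_{t\le T}\langle\xi_t,x_t-w_t\rangle.\tag{4}$$
The last sum has mean zero.

**Step 3: Expectation.** Let $c_t=(S_{t-1}^2+\|\bar F_t\|^2)^{1/2}-S_{t-1}\ge0$. Jensen's inequality gives $c_t\le\mathbb E_{t-1}[S_t-S_{t-1}]$, so $\mathbb E\sum_tc_t\le\mathbb ES_T$. Also,
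$$A_T^2=\sum_t(c_t^2+2c_tS_{t-1})\le\Big(S_T+\sum_tc_t\Big)^2.$$
Therefore $\mathbb EA_T\le2\mathbb ES_T$. By (4) and Step 1,
$$\mathbb E\,\mathrm{DG}(\bar x_T)\le\frac{6D\,\mathbb ES_T}{T}\le\frac{12D}{\rho}\Psi_T(\rho).$$

**Step 4: High probability.** In the quadratic case, (1) gives $\|F_t\|\le2LD$. Summing (1) and using (3) gives $S_T\le3LD$ for all $T$.

Consider $Y_t=\langle F_t,x_t-w_t\rangle$ and $Y_t'=\|F_t\|^2/(2L)$. Both are at most $D\|F_t\|\le2LD^2$ in absolute value, so each has sum of squares at most $9L^2D^4$. Put $\ell=\ln(2/\delta)$ and apply Lemma 8 to both sequences. With probability at least $1-\delta$, for all $T$,
$$\sum_{t\le T}\langle\xi_t,x_t-w_t\rangle\le(\tfrac94+4\ell)LD^2$$
and
$$A_T^2\le2L\sum_{t\le T}\mathbb E_{t-1}Y_t'\le2(\tfrac92+\tfrac94+4\ell)L^2D^2\le(4+\ell)^2L^2D^2.$$
Substituting into (4) gives $T\,\mathrm{DG}(\bar x_T)\le(17.25+5.5\ell)LD^2$. ∎

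## C Proof of Theorem 4

Write $f_t=\mathrm{DG}(\cdot;z_t)$. All iterates lie in $X$, where $0\le f_t\le LD^2/2$. Steps 1 and 2 treat one round with finite nonincreasing step sizes. In that round, put $x=x_t$ and
$$\mu_t=\|p_k-x\|^2+\frac1k\sum_{j=0}^{k-1}\|p_j-x\|^2,\qquad q_j=\eta_j\Big(\frac1L-\eta_j\Big)\|G_j\|^2.$$

**Step 1: Movement is bounded by progress.** By (1) and nonexpansiveness of $\Pi$, we have $\|p_j-x^*\|^2\le\|y_j-x^*\|^2-q_j$. Convexity of the squared norm then gives
$$\|p_j-x^*\|^2\le(1-\tfrac1k)\|p_{j-1}-x^*\|^2+\tfrac1k\|x-x^*\|^2-q_j.\tag{5}$$
Summing over $j$,
$$\|p_k-x^*\|^2+\frac1k\sum_{j=0}^{k-1}\|p_j-x^*\|^2\le2\|x-x^*\|^2-\sum_jq_j.$$
Let $s=(p_k-x)+\frac1k\sum_{j=0}^{k-1}(p_j-x)$. Expanding the squares around $x$ turns the last display into
$$2\langle s,x-x^*\rangle+\mu_t\le-\sum_jq_j.$$
Since $x_{t+1}=x+s/4$ and $\|s\|^2\le2\mu_t$, we obtain
$$\frac{\mu_t}2+\sum_jq_j\le4\|x_t-x^*\|^2-4\|x_{t+1}-x^*\|^2.\tag{6}$$

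**Step 2: The gap is bounded by movement.** Fix $w\in X$ and let $d_j=\|y_j-w\|^2-\|p_j-w\|^2$. Nonexpansiveness gives
$$2\langle G_j,y_j-w\rangle\le d_j/\eta_j+\eta_j\|G_j\|^2.$$
The partial sums $P_i=\sum_{j\le i}d_j$ satisfy
$$P_i=\|x-w\|^2-\|p_i-w\|^2+\sum_{j\le i}\big(\|y_j-w\|^2-\|p_{j-1}-w\|^2\big).$$
The function $\|\cdot-w\|^2$ is $2D$-Lipschitz on $X$, and $\|y_j-p_{j-1}\|=\|p_{j-1}-x\|/k$. Hence
$$|P_i|\le2D\Big(\|p_i-x\|+\frac1k\sum_{j=0}^{k-1}\|p_j-x\|\Big).$$
In particular, $|P_i|\le4D^2$ and $|P_k|\le2D\sqrt{2\mu_t}$. Summation by parts gives
$$\sum_j\frac{d_j}{\eta_j}=\frac{P_k}{\eta_k}-\sum_{i<k}P_i\Big(\frac1{\eta_{i+1}}-\frac1{\eta_i}\Big)\le\frac{2D\sqrt{2\mu_t}}{\eta_k}+4D^2\Big(\frac1{\eta_k}-\frac1{\eta_1}\Big).$$

Let $\bar y$ be the mean of the $y_j$, so that $\|\bar y-x\|^2\le\mu_t$. The function $f_t$ is $L$-smooth with global minimum $0$, so $\|\nabla f_t\|^2\le2Lf_t$. Consequently,
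$$f_t(x)\le f_t(\bar y)+\frac{\|\nabla f_t(\bar y)\|^2}{2L}+L\|x-\bar y\|^2\le2f_t(\bar y)+L\mu_t.$$
Bounding $f_t(\bar y)$ by Lemma 1(a), we conclude that
$$f_t(x_t)\le L\mu_t+\frac1k\Big[\frac{2D\sqrt{2\mu_t}}{\eta_k}+4D^2\Big(\frac1{\eta_k}-\frac1{\eta_1}\Big)+\sum_j\eta_j\|G_j\|^2\Big].\tag{7}$$

**Step 3: The constant rule.** Here $q_j=\eta_j\|G_j\|^2/(2L)\ge0$. Summing (6) over rounds gives $\sum_t\mu_t\le8D^2$, and $\sum\eta\|G\|^2\le8LD^2$ over all queries. By Cauchy–Schwarz, $\sum_t\sqrt{2\mu_t}\le4D\sqrt T$. Summing (7),
$$\sum_tf_t(x_t)\le LD^2\Big(8+\frac{16\sqrt T+8}{k}\Big)\le LD^2B_T.$$

**Step 4: The adaptive steps stay large.** Put $\Lambda=\ln(ek)\ge1$. For a query, let $S_-$ and $S$ be the accumulator before and after it, and let $S_{\rm end}$ be its final value. Queries with $S=0$ cause no movement and are omitted from sums. Every other query satisfies
$$\frac D{\sqrt\Lambda}(S-S_-)\le\eta\|G\|^2\le\frac{2D}{\sqrt\Lambda}(S-S_-).\tag{8}$$

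Call a step *short* if $\eta\le1/(2L)$, or equivalently $S\ge2LD/\sqrt\Lambda$. The short steps form a final segment of the run, and each has $q\ge\eta\|G\|^2/(2L)$.

By (5), $q_j\le\|p_{j-1}-x^*\|^2-\|p_j-x^*\|^2+D^2/k$. So in the first round that contains a short step, the short steps contribute at most $2D^2$ to $\sum q$. By (6), all later rounds contribute at most $4D^2$. Thus $\sum_{\rm short}\eta\|G\|^2\le12LD^2$, and (8) gives
$$S_{\rm end}\le2LD/\sqrt\Lambda+12LD\sqrt\Lambda\le14LD\sqrt\Lambda.$$
This bound also holds if no step is short. It follows that, over the whole run,
$$1/\eta\le14L\Lambda,\qquad\sum\eta\|G\|^2\le28LD^2.\tag{9}$$

**Step 5: The adaptive rule.** Let $\tau$ be the first round that ends with $S>LD/k$, or $T+1$ if there is none.

Since $y_1=x_t$, Lemma 1(a) gives $f_t(x_t)\le D\|G_1\|$ in each round. By Cauchy–Schwarz, the rounds before $\tau$ contribute at most $LD^2\sqrt T/k$ to $\sum_tf_t(x_t)$. Round $\tau$ contributes at most $LD^2/2$.

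After round $\tau$, a step with $q<0$ has $LD/k<S_-\le S<LD$, and
$$-q\le\eta^2\|G\|^2=\frac{D^2}\Lambda\Big(1-\frac{S_-^2}{S^2}\Big)\le\frac{2D^2}\Lambda\ln\frac S{S_-}.$$
These terms sum to at most $2D^2(\ln k)/\Lambda\le2D^2$. Hence (6) gives $\sum_{t>\tau}\mu_t\le12D^2$. Now sum (7), using (9) and the fact that $1/\eta$ is nondecreasing across rounds:
$$\sum_{t>\tau}f_t(x_t)\le LD^2\Big(12+\frac{14\Lambda(2\sqrt{24T}+4)+28}{k}\Big).$$
The three contributions total at most $LD^2(13+225\Lambda\sqrt T/k)$.

**Step 6: Random samples.** We have $\mathbb E_{t-1}f_t(x_t)=\overline{\mathrm{DG}}(x_t)$, and convexity gives $T\,\overline{\mathrm{DG}}(\bar x_T)\le\sum_t\overline{\mathrm{DG}}(x_t)$. Taking expectations proves the bound in expectation. Lemma 8 with $Y_t=f_t(x_t)$ and $b=LD^2/2$ proves the high-probability bound, because $Y_t^2/(2b)\le Y_t/2$. ∎

## D Proof of Theorem 5

We construct a game with $L=2$ and $D=2\sqrt2$, and rescale at the end. Set
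$$n=\lceil(2N)^{1/3}\rceil\le2N^{1/3},\quad m=n^2,\quad K=2n+1,\quad\beta=\frac1{6n^{3/2}},\quad\theta=\frac\beta{2K}.$$
Let $\chi(s)=\frac12(|s|-\theta)_+^2$. For $1\le j\le K$, let $\alpha_j=\beta+\theta+\sqrt2\,\theta(K-j)$, which lies in $[\beta,2\beta]$. Fix an integer $d\ge K+32mK(N+1)/\theta^2$.

**Step 1: The game.** Given orthonormal $e_1,\dots,e_K\in\mathbb R^d$, define the following linear forms of $(u,v)\in\mathbb R^d\times\mathbb R^d$, the last two for $j<K$:
$$a_j=\frac{\langle u+v,e_j\rangle}{\sqrt2},\quad b_j=\frac{\langle u-v,e_j\rangle}{\sqrt2},\quad s_j=\frac{a_j+b_{j+1}}{\sqrt2},\quad t_j=\frac{a_j-b_{j+1}}{\sqrt2}.$$
Put $h_j=\chi(s_j)-\chi(t_j)$ for $j<K$, and $h_K=\chi(a_K)$. Define
$$h=(\alpha_1+\beta)b_1-\tfrac12b_1^2+\sum_{j=1}^Kh_j,\qquad H(u,v)=\tfrac12\|u\|^2-\tfrac12\|v\|^2-h(u,v).$$

Let $U=V$ be the unit ball of $(\mathbb R^d)^m$. Each of the $m$ blocks receives an independent, uniformly random orthonormal frame $e_1,\dots,e_K$. The sample $z=i$ is uniform on $\{1,\dots,m\}$, and $M(\cdot;i)$ is $H$ evaluated on block $i$.

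**Step 2: Smoothness.** The $2K$ forms $b_1,s_1,t_1,\dots,s_{K-1},t_{K-1},a_K$ are orthonormal. The function $h$ is a sum of scalar functions of these forms, each with $1$-Lipschitz derivative. So $\nabla h$ is $1$-Lipschitz. It follows that $H$ is convex-concave and $2$-smooth.

On the active block, $F(x)=x-(\nabla_uh,-\nabla_vh)$, which is the identity minus a nonexpansive map. On the other blocks $F=0$. Therefore, on the whole space,
$$\|F(x)-F(x')\|^2\le2\langle F(x)-F(x'),x-x'\rangle.\tag{10}$$

Let $\phi(u)=\max_{v\in V}M(u,v;i)$. For arbitrary $u,u'$, choose maximizers $v,v'$ and put $x=(u,v)$ and $x'=(u',v')$. Then $F_u(x)\in\partial\phi(u)$ and $F_u(x')\in\partial\phi(u')$. Adding the optimality conditions for $v$ and $v'$ gives $\langle F_v(x)-F_v(x'),v-v'\rangle\le0$. So (10) implies
$$\|F_u(x)-F_u(x')\|\le2\|u-u'\|.$$
The convex function $\phi$ thus has a $2$-Lipschitz selection of subgradients, and is therefore $2$-smooth. The same argument applies to $v\mapsto-\min_{u\in U}M(u,v;i)$. Hence $\mathrm{DG}(\cdot;i)$ is $2$-smooth. Its value and gradient vanish at any point of $X$ where $F(\cdot;i)=0$, since the two components of such a point are best responses to each other.

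**Step 3: The common equilibrium.** Use the $a_j,b_j$ as orthonormal coordinates in a block, and set all orthogonal components to zero. The corresponding components of $F$ are then zero too. In these coordinates,
$$\tfrac12\|u\|^2-\tfrac12\|v\|^2=\sum_ja_jb_j,\qquad F_{a_j}=\partial_{b_j}H,\qquad F_{b_j}=\partial_{a_j}H.$$
Let $\mathcal R$ be the region where $a_K$ and all $s_j,t_j$ are at least $\theta$. On $\mathcal R$, for $1\le j<K$,
$$\begin{aligned}F_{a_1}&=a_1+b_1-\alpha_1-\beta,&\qquad F_{a_{j+1}}&=a_{j+1}-a_j+\sqrt2\,\theta,\\ F_{b_j}&=b_j-b_{j+1},&F_{b_K}&=b_K-a_K+\theta.\end{aligned}\tag{11}$$
The point with $a_j=\alpha_j$ and $b_j=\beta$ lies in $\mathcal R$ and makes (11) vanish. Let $x^*$ equal this point in every block. Then $\|x^*\|^2\le5mK\beta^2\le15/36$, so $x^*\in X$. By Step 2, Assumption 1 holds.

**Step 4: An unexplored block has a large gap.** Suppose that block $i$ of $\hat x$ has $|a_j|,|b_j|\le\theta/2$ for all $j>n$.

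Put $c_j=\beta\min(n,K-j)$. Obtain $y$ from $x^*$ by adding $c_j$ to $a_j$ and subtracting $c_j$ from $b_j$, in block $i$ only. Then $\|y-x^*\|^2\le4n^3\beta^2=1/9$. Hence $\|y\|\le\sqrt{15}/6+1/3<1$ and $y\in X$.

The $c_j$ are nonnegative and nonincreasing, so none of $s_j,t_j,a_K$ decreases, and (11) still applies. It shows that the only nonzero coordinates of $F(y;i)$ are
$$F_{a_{j+1}}=F_{b_j}=-\beta\qquad(n+1\le j\le2n).$$
Consequently,
$$-\langle F(y;i),y\rangle=\beta\sum_{j=n+1}^{2n}(\alpha_{j+1}+c_{j+1}+\beta-c_j)\ge n\beta^2,\qquad\langle F(y;i),\hat x\rangle\ge-n\beta\theta.$$
By Lemma 1(b),
$$\mathrm{DG}(\hat x;i)\ge\langle F(y;i),\hat x-y\rangle\ge\frac{n\beta^2}2=\frac1{72n^2}.\tag{12}$$

**Step 5: A query reveals one direction.** Condition on the algorithm's internal randomness. Run it against a modified oracle, which answers the $\ell$-th query to a block after deleting the terms $h_j$ with $j\ge\ell$. This answer depends only on $e_1,\dots,e_{\min(\ell,K)}$ of that block. Call $e_j$ *revealed* once its block has been queried $j$ times.

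In the modified run, each frame vector can be drawn at the moment it is revealed. Given the past, every unrevealed vector is therefore uniform on the unit sphere of a subspace of dimension at least $d-K$.

Each query point, and the output, lies in $X$. So its coordinates $a_j,b_j$ along a vector that is still unrevealed have second moment at most $2/(d-K)$. By Markov's inequality and a union bound, the probability that any such coordinate exceeds $\theta/2$ in absolute value is at most
$$2mK(N+1)\cdot\frac8{\theta^2(d-K)}\le\frac12.$$

On the complementary event, every deleted term vanishes in a neighborhood of the corresponding query. By induction on the queries, the true and modified runs then coincide.

At most $N/n\le m/2$ blocks receive more than $n$ queries. On this event, every other block satisfies the hypothesis of Step 4. Since gaps are nonnegative on $X$, (12) gives
$$\mathbb E\,\overline{\mathrm{DG}}(\hat x)\ge\frac12\cdot\frac12\cdot\frac1{72n^2}\ge\frac1{1152\,N^{2/3}}.$$

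Finally, put $\lambda=D/(2\sqrt2)$. Replace $X$ by $\lambda X$ and $M(x;i)$ by $\frac L2\lambda^2M(x/\lambda;i)$. This multiplies all gaps by $LD^2/16$, and $16\cdot1152<20000$. ∎

## E Proofs of Theorem 6 and Proposition 7

**Proof of Theorem 6.** Put $\rho=D/4$ and $m=2T$. Draw $\omega_1,\dots,\omega_T$ independently from $Q$, and choose a measurable maximizer $(r_t)$ in the definition of $\Psi_T(\rho)$. For an independent uniform index $\tau$, let $(\omega,r)=(\omega_\tau,r_\tau)$. Then
$$\omega\sim Q,\qquad r\le\rho,\qquad\mathbb Er^2\le\rho^2/T,\qquad\mathbb E\,\omega(r)=\Psi_T(\rho).$$

Split the law of $r$ into $m$ equally likely quantile bins, breaking ties at random, and let $i$ be the bin of $r$. There are constants $0=\rho_0\le\dots\le\rho_m\le\rho$ with $\rho_{i-1}\le r\le\rho_i$ almost surely. Hence
$$\sum_{j=1}^m\rho_j^2\le\rho^2+m\,\mathbb Er^2\le3\rho^2\le D^2/4.$$

Let $U\subset\mathbb R^m$ be the ball of radius $D/2$, let $V=\{0\}$, and let $z=(\omega,i)$. For $\sigma\in\{\pm1\}^m$, define
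$$M(u,v;z)=\omega(|u_i-\sigma_i\rho_i|).$$
Every sample loss vanishes at $u^*=(\sigma_j\rho_j)_j\in U$. So each sample gap equals $M(\cdot;z)$, the equilibrium gap equals $\mathbb E_zM$, and Assumption 2 holds.

Draw $\sigma$ uniformly. A fixed index $j$ is absent from the $T$ samples with probability $(1-1/m)^T\ge1/2$. On that event the output is independent of $\sigma_j$. For every real $s$, convexity and monotonicity give
$$\tfrac12\omega(|s-\rho_j|)+\tfrac12\omega(|s+\rho_j|)\ge\omega(\rho_j).$$
The expected gap, averaged over $\sigma$, is therefore at least
$$\tfrac12\mathbb E\,\omega(\rho_i)\ge\tfrac12\mathbb E\,\omega(r)=\tfrac12\Psi_T(\rho).$$
For $\omega(r)=Lr^2/2$, the sample gaps are $L$-smooth quadratics and $\Psi_T(D/4)=LD^2/(32T)$. ∎

**Proof of Proposition 7.** Let $d=16T$ and $U=[-1,1]$, and let $V$ be the unit ball of $\mathbb R^d$. For $\sigma\in\{\pm1\}^d$ and a uniform index $i$, set
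$$M(u,v;i)=u\Big(\sigma_iv_i-\frac1{2\sqrt d}\Big).$$
These games are $1$-smooth, and their gradients all vanish at the interior point $(0,v^*)$ with $v^*=\sigma/(2\sqrt d)$. The deviations $u'=1$ and $v'=v^*$ show that
$$\mathrm{DG}(u,v)\ge\frac1{2\sqrt d}-\frac{\langle\sigma,v\rangle}d.$$

Draw $\sigma$ uniformly. The unobserved signs contribute zero to $\mathbb E\langle\sigma,\hat v\rangle$. At most $T$ signs are observed, and they contribute at most $\sqrt T$. Hence
$$\mathbb E\,\mathrm{DG}(\hat x)\ge\frac1{8\sqrt T}-\frac1{16\sqrt T}=\frac1{16\sqrt T}.\qquad∎$$

## F Proof of Theorem 2

For the upper bound, run Algorithm 1 with the constant rule, $k=\lfloor N^{1/3}\rfloor$ inner steps and $T'=\min(T,k^2)$ rounds. It uses at most $T$ samples and at most $k^3\le N$ queries. Since $\sqrt{T'}\le k$ and $k\ge N^{1/3}/2$, Theorem 4 gives
$$R(T,N)\le\frac{32LD^2}{T'}\le32LD^2\Big(\frac1T+\frac4{N^{2/3}}\Big).$$

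For the lower bound, Theorem 6 and $\mathrm{DG}\le\overline{\mathrm{DG}}$ give $R(T,N)\ge LD^2/(64T)$. An algorithm that chooses its samples can simulate uniform sampling, so Theorem 5 gives $R(T,N)\ge LD^2/(20000N^{2/3})$. The larger of these two bounds is at least half their sum. ∎
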